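# When Does Message Passing Separate Two Classes of Graphs? A Sharp Depth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for graph encoders weigh the concentration of embeddings within a class against the Wasserstein separation between classes. We ask how much expressivity an encoder needs before any separation appears. We answer this for two classes that look the same locally: Erdős–Rényi graphs of mean degree $c>1$, and block models in which every community has mean degree $c$. There is a sharp threshold at $\log\log n/\log c$ rounds of the Weisfeiler–Leman algorithm. Below it, the exact colour histograms of the two classes have asymptotically the same law, so no message-passing network beats a coin toss, whatever its width or weights. Above it, the histogram determines the graph up to $o(n)$ edges. For two communities above the Kesten–Stigum bound, the optimal error then drops from $1/2$ to $0$, and the Wasserstein separation rises from $o(\sqrt n)$ to $\Omega(\sqrt n)$. No finite list of homomorphism counts lowers the threshold for either change.

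## 1 Introduction

The *expressivity* of a graph neural network is usually measured by the pairs of graphs it distinguishes. Classification requires *separation* between distributions of graphs. Li, Geerts, Kim and Wang (2024) connect the two. They analyse a network through a combinatorial encoder that bounds it, such as the Weisfeiler–Leman (WL) colour histogram. They then compare that encoder's concentration within classes with its separation between classes. Their examples vary the number of rounds and the homomorphism patterns, but leave open when either change creates separation.

Consider deciding whether a sparse random graph has communities. Two arguments point in opposite directions. A typical vertex sees the same random tree in both classes up to depth of order $\log n$, which suggests that message passing is blind until then. On the other hand, a single round already distinguishes two independent samples with high probability, and an exact histogram might betray the class through rare colours or arithmetic relations among its entries. We therefore ask: (i) *At what depth do WL histograms separate the classes?* (ii) *Can homomorphism counts substitute for that depth?*

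**Present work.** Write $L^*=\log\log n/\log c$.

- Up to depth $L^*-O(\log\log\log n)$, the total variation distance between the two histogram laws tends to zero (Theorem 5.1). This constrains every encoder bounded by WL, with no continuity assumption.
- From depth $L^*+\omega(1)$, graphs with nearby histograms agree up to $o(n)$ edges. Exponentially distinguishable classes are then separated, both in total variation and in Wasserstein distance (Theorem 5.2).
- For every finite list of patterns, the same threshold governs vanishing error and Wasserstein separation (Theorem 5.3).

The transition occurs when a typical receptive field has about $\log n$ vertices. Almost all such fields are still trees. The class becomes visible because the readout can fit them together.

## 2 Related work

The concentration–separation viewpoint is due to Chuang et al. (2021), and its graph version to Li et al. (2024). Franks et al. (2024) study how added patterns change linear margins. Xu et al. (2019) and Morris et al. (2019) relate message passing to WL, and Barceló et al. (2021) add homomorphism counts.

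On the negative side, Magner et al. (2019) show that norm-constrained convolutional networks with perturbed outputs fail on dense graphons with equal degree profiles. Böker et al. (2023) characterize what continuous networks see on graphons. Closest to our first theorem, Dan (2026) shows that tests based on tree counts have no asymptotic power against degree-preserving differences. We treat arbitrary functions of the entire histogram at growing depth, and locate the depth at which this blindness ends.

On the positive side, WL identifies dense random graphs (Babai et al., 1980). When run to stabilization, it individualizes almost all of the core of a sparse one (Verbitsky and Zhukovskii, 2024). Exact reconstruction of $G(n,c/n)$ from its neighbourhoods needs radius of order $\log n$ (Mossel and Ross, 2019; Ding et al., 2022). We borrow from the latter work the idea of assembling a graph from unique neighbourhoods with two long arms. For approximate reconstruction, an exponentially smaller radius turns out to suffice.

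Two other ingredients have precedents. Lemma 4.1 has the vertex-minus-edge form of the Bethe entropy (compare Bordenave and Caputo, 2015). Upgrading smooth tests to total variation through approximate shift invariance is a standard route to local limit theorems (Röllin and Ross, 2015).

## 3 Preliminaries

**Graphs and WL.** Graphs are simple and have constant vertex features. We write $B_r(S)$ for the set of vertices within distance $r$ of $S$. The colour of $v$ after $L$ rounds of 1-WL can be identified with the rooted tree $T_v$, the ball of radius $L$ about a lift of $v$ in the universal cover (Angluin, 1980; Krebs and Verbitsky, 2015). The vertices of $T_v$ are the non-backtracking walks from $v$ of length at most $L$. The *histogram* $h(G)=h_L(G)$ is the integer vector counting the vertices of each colour.

Let $\mathcal F$ be a fixed finite list of connected rooted graphs. The $\mathcal F$-WL algorithm starts from the rooted homomorphism counts of these patterns. Its histogram is $h_L^{\mathcal F}$.

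**Graph encoders.** An encoder is *bounded by* another if it is a function of it. Every $L$-layer message-passing network (MPNN) with a readout is bounded by $h_L$, and every $L$-layer $\mathcal F$-MPNN by $h_L^{\mathcal F}$. For each $n$, some $L$-layer MPNN determines $h_L$ on $n$-vertex graphs (Xu et al., 2019; Morris et al., 2019; Barceló et al., 2021).

**Block models.** Fix $c>1$, a positive probability vector $\pi$ on a finite set, and a symmetric nonnegative matrix $W$ with
$$\sum_b\pi_bW(a,b)=1\quad\text{for all }a.$$
A *block model of degree $c$* draws independent hidden labels $x_1,\dots,x_n\sim\pi$ and joins $u,v$ independently with probability $cW(x_u,x_v)/n$. Let $\mu_1$ be the law of this graph, and let $\mu_0=G(n,c/n)$, the case $W\equiv1$.

Put $\Lambda(G)=\mu_1(G)/\mu_0(G)$. The classes are *exponentially distinguishable* if $\mu_1(\Lambda\ge e^{\kappa n})\to1$ for some $\kappa>0$.

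**Separation.** For an encoder $\phi$, let
$$\mathrm{TV}(\phi)=d_{\rm TV}(\phi_\sharp\mu_0,\phi_\sharp\mu_1),\qquad \mathrm{Sep}(\phi)=\mathcal W_1(\phi_\sharp\mu_0,\phi_\sharp\mu_1),$$
where $\phi_\sharp$ is the pushforward and $\mathcal W_1$ uses the Euclidean norm. The second quantity is the inter-class separation of Li et al. With equal class priors, the least error of a classifier based on $\phi$ is $(1-\mathrm{TV}(\phi))/2$.

**Depth.** Set $\ell=\log\log n$, so that $L^*=\ell/\log c$. A sequence of depths $L\ge1$ is *shallow* if $L\le L^*-6\log_c\ell+O(1)$. It is *deep* if $L-L^*\to\infty$.

## 4 Colour Histograms: Key Properties

The proofs for this section are in Appendix A. We start by writing any histogram in terms of histograms of trees. For an edge $e$, let $T_e$ be the intersection of the radius-$L$ balls about the two ends of a lift of $e$.

**Lemma 4.1.** *Every graph satisfies* $h(G)=\sum_v h(T_v)-\sum_e h(T_e)$.

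For shallow $L$, put $K=\lfloor\log n/\ell^3\rfloor$. A vertex $v$ is *heavy* if $|B_L(v)|>K$. An edge is *heavy* if one of its ends is within distance $L-1$ of a heavy vertex. All other vertices and edges are *light*.

A tree is *small* if it has at most $(2L+1)K$ vertices. For a small tree $T$, let
$$s_T=h(T)-|T|\,h(K_1).$$
This is the effect of building $T$ on isolated vertices. We call the vectors $\pm s_T$ *steps*. There are $n^{o(1)}$ of them.

**Corollary 4.2.** *If $e$ is light and $B_{2L}(e)$ spans at most one cycle, then $h(G)-h(G-e)$ is a sum of at most $4K$ steps.*

Thus isolated trees can imitate the effect of a light edge, even one that closes a cycle. The natural fluctuation in the number of isolated trees then hides that effect.

To make this precise, let $\xi=\sum_T\xi_Ts_T$, summed over small trees with at least two vertices. The $\xi_T$ are independent of each other and of $G$. Each is a sum of three independent uniform variables on $\{1,\dots,\lceil n^{0.4}\rceil\}$.

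**Proposition 4.3.** *Let $L$ be shallow, let $G$ follow a block model of degree $c$, and let $Y$ count its cycles up to any given length. Then $(Y,h(G))$ and $(Y,h(G)+\xi)$ are within $n^{-0.1+o(1)}$ in total variation.*

Write $\nabla_yF(z)=F(z+y)-F(z)$. A $[0,1]$-valued function $F$ on integer vectors is *smooth* if
$$|\nabla_{y_1}\cdots\nabla_{y_j}F|\le(2n^{-0.4})^j\quad\text{for all steps }y_1,\dots,y_j\text{ and }j\le3.$$
For every $[0,1]$-valued $f$, the function $F(z)=\mathbb Ef(z+\xi)$ is smooth, since each difference telescopes against its own uniform summand. The next statement is the main technical result.

**Proposition 4.4.** *For shallow $L$, uniformly over smooth $F$,*
$$|\mathbb E_{\mu_1}F(h(G))-\mathbb E_{\mu_0}F(h(G))|\le e^{-\Omega(\ell^3)}.$$

At deep $L$ the histogram instead becomes rigid.

**Proposition 4.5.** *Let $L$ be deep and $\varepsilon_n\to0$. Let $G,H$ follow block models of degree $c$, coupled arbitrarily. Outside an event of probability $o(1)$, the inequality $\|h(G)-h(H)\|_1\le\varepsilon_nn$ implies that $G$ and $H$ become isomorphic after deleting $o(n)$ edges from each.*

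## 5 Separation Analysis

The proofs for this section and the next are in Appendix B.

### 5.1 The depth threshold

**Theorem 5.1.** *For every block model of degree $c$ and shallow $L$,*
$$\mathrm{TV}(h_L)\le e^{-\Omega(\ell^3)},\qquad \mathrm{Sep}(h_L)\le e^{-\Omega(\ell^3)}\sqrt n .$$

The strength of the communities is unrestricted. By the triangle inequality, the same bounds hold between any two block models of degree $c$.

**Theorem 5.2.** *Suppose the classes are exponentially distinguishable and $L$ is deep. For every $\mathcal F$, including the empty list,*
$$\mathrm{TV}(h_L^{\mathcal F})\to1,\qquad \mathrm{Sep}(h_L^{\mathcal F})=\Omega(\sqrt n).$$

### 5.2 Adding homomorphism counts

Patterns can reveal short cycles, whose numbers carry a bounded amount of evidence about the class. This cannot replace depth.

**Theorem 5.3.** *For every block model of degree $c$, every $\mathcal F$ and shallow $L$,*
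$$\limsup_n\mathrm{TV}(h_L^{\mathcal F})<1,\qquad \mathrm{Sep}(h_L^{\mathcal F})=o(\sqrt n).$$

**Remarks.** The scale $\sqrt n$ is the relevant one for comparison with concentration. The number of isolated vertices is a coordinate of the histogram, and under $\mu_0$ it is asymptotically normal with variance of order $n$. For a fixed sample size, the intra-class Wasserstein term of Li et al. is therefore $\Omega(\sqrt n)$. At shallow depths its ratio to the separation diverges, whichever patterns are used.

Transferring a Wasserstein bound from $h_L$ to $f\circ h_L$ costs a factor $\mathrm{Lip}(f)$. The total variation bound transfers at no cost. It covers, for example, the joint homomorphism counts of all trees of radius at most $L$.

## 6 Case Study: Two Communities

Take uniform labels in $\{\pm1\}$ and $W(a,b)=1+\beta ab$, with $|\beta|<1$. If $c\beta^2<1$, the classes are contiguous, so no classifier has vanishing error (Mossel et al., 2015). Above this Kesten–Stigum bound, we obtain the required depth.

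**Corollary 6.1.** *Suppose $c\beta^2>1$ and the classes have equal priors.*

1. *At shallow depth, every MPNN classifier has error at least $1/2-o(1)$.*
2. *At shallow depth, for each $\mathcal F$, the error of $\mathcal F$-MPNN classifiers is bounded away from zero.*
3. *At deep depth, some MPNN classifier has error $o(1)$.*

The threshold $(1+o(1))\log\log n/\log c$ therefore depends on neither the patterns nor the signal strength $\beta$.

## 7 Conclusion and limitations

For sparse classes with the same Poisson local structure, separation appears when receptive fields reach logarithmic size. Shortly before that point, even the exact WL histogram is uninformative. Shortly after it, the histogram contains almost the whole graph.

Our bounds leave a window of $O(\log\log\log n)$ rounds, and we have not determined whether its true width is bounded. The positive result concerns what an MPNN can represent, with weights depending on $n$. It gives no guarantee for training. We treat only fixed mean degree and constant input features.

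## References

- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. NeurIPS, 2021.
- J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.
- C. Bordenave, P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *PTRF*, 2015.
- C.-Y. Chuang, Y. Mroueh, K. Greenewald, A. Torralba, S. Jegelka. Measuring generalization with optimal transport. NeurIPS, 2021.
- S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.
- J. Ding, Y. Jiang, H. Ma. Shotgun threshold for sparse Erdős–Rényi graphs. arXiv:2208.09876, 2022.
- B. Franks, C. Morris, A. Velingker, F. Geerts. Weisfeiler–Leman at the margin: When more expressivity matters. ICML, 2024.
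- A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. LICS, 2015.
- S. Li, F. Geerts, D. Kim, Q. Wang. Towards bridging generalization and expressivity of graph neural networks. arXiv:2410.10051, 2024.
- A. Magner, M. Baranwal, A. Hero. Fundamental limits of deep graph convolutional networks. arXiv:1910.12954, 2019.
- L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC, 2014.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.
- E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *PTRF*, 2015.
- E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
- E. Mossel, N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.
- A. Röllin, N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, 2015.
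- O. Verbitsky, M. Zhukovskii. Canonical labelling of sparse random graphs. arXiv:2409.18109, 2024.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

## A Proofs of Section 4

We write $Q$ for a quantity $e^{O(\ell^2)}$ and $\delta$ for a quantity $e^{-\Omega(\ell^3)}$. Their values may change from line to line. In this notation $(\log n)^{O(\ell)}\le Q$, $Q\delta\le\delta$ and $n^{-\Omega(1)}\le\delta$. Let $c'=c\max W$, and let GW denote the Poisson($c$) Galton–Watson tree.

We use three standard facts, for radii $r=O(\ell)$.

- **(F1)** Outside probability $n^{-\omega(1)}$, all degrees are at most $\log n-1$, and all expected degrees given the labels lie within $n^{-1/3}$ of $c$.
- **(F2)** Outside probability $Q/n$, the $r$-balls about $O(1)$ given vertices are disjoint, mutually nonadjacent trees. After inserting a given edge $e$, the set $B_r(e)$ spans more than one cycle with probability at most $Q/n^2$.
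- **(F3)** Given the label of $v$, its induced $r$-ball is within $Q/n$ in total variation of the first $r$ generations of GW. This remains true after deleting $Q$ fixed vertices.

Chernoff bounds give (F1), and counting paths in the dominating graph $G(n,c'/n)$ gives (F2). For (F3), explore breadth-first. After at most $Q$ steps, the undiscovered labels are independent with laws $\pi(1+O(Q/n))$. Each undiscovered vertex is thus joined to the current one with probability $(c/n)(1+O(Q/n))$, and Poisson approximation applies.

### A.1 Lemma 4.1 and Corollary 4.2

Write $B(\cdot)$ for radius-$L$ balls in the universal cover. In the tree $B(\tilde v)$, the colour of $\tilde w$ is $B(\tilde v)\cap B(\tilde w)$, rooted at $\tilde w$.

Reverse the non-backtracking walks to group the right-hand side of the lemma by $w\in V(G)$, with a fixed lift $\tilde w$. Each vertex $\tilde v$ of $B(\tilde w)$ contributes the colour $B(\tilde v)\cap B(\tilde w)$ with sign $+$. Each edge $\tilde u\tilde v$ of $B(\tilde w)$ contributes $B(\tilde u)\cap B(\tilde v)\cap B(\tilde w)$ with sign $-$. If $\tilde u$ is the parent of $\tilde v$ towards $\tilde w$, then $B(\tilde v)\cap B(\tilde w)\subseteq B(\tilde u)$. So every non-root vertex cancels with its parent edge, and only the colour $B(\tilde w)$ remains. This proves the lemma.

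For the corollary, let $S=B_{L-1}(e)$. Its vertices are light. It lies in the $L$-ball of either end of $e$, so $|S|\le K$, and it spans at most $K$ edges. Subtract the expansions of $h(G)$ and $h(G-e)$. Only terms indexed by vertices of $S$ and edges within $S$ survive, at most $4K$ in all.

In a graph with at most one cycle, two vertices are joined by at most $2L+1$ non-backtracking walks of length at most $L$: one avoiding the cycle's edges, and two of each positive length. Hence all surviving trees are small. Summing coordinates gives $\sum\pm|T|=0$, so each $h(T)$ can be replaced by $s_T$. ∎

### A.2 Proposition 4.3

Fix a small tree $T$ with $j\ge2$ vertices. Then $j=O(\log n/\ell^2)$, so $j!\,e^{O(j)}=n^{o(1)}$. Label the two sides of its bipartition by $a,b$ with $W(a,b)>0$.

Let $X$ count label-preserving injections of $V(T)$ into the isolated vertices of $G$. Let $X'$ count label-preserving isomorphisms from $T$ onto components of $G$. Inserting the edges of $T$ is a bijection between the corresponding pairs (labelled graph, map). It preserves $Y$ and multiplies probabilities by a constant. Therefore, for bounded $f$,
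$$\mathbb E\Big[\frac X{\mathbb EX}f(Y,h+s_T)\Big]=\mathbb E\Big[\frac{X'}{\mathbb EX'}f(Y,h)\Big].$$

Whatever their labels, $j$ given vertices have no edge to the rest with probability $e^{-cj}(1+O(j^2/n))$. For either count, two maps with disjoint images are therefore counted independently up to a factor $1+O(j^2/n)$.

For $X$, overlapping pairs form a fraction $O(j^2/n)$ of all pairs, and each map is counted with probability $e^{-O(j)}$. For $X'$, overlapping maps must have equal images, so they contribute at most $j!\,\mathbb EX'$ to the second moment, while $\mathbb EX'\ge ne^{-O(j)}$. Both normalized counts thus have variance at most $n^{-1+o(1)}$.

It follows that one step shifts the law of $(Y,h)$ by at most $n^{-1/2+o(1)}$. Since $\xi$ is a sum of at most $n^{0.4+o(1)}$ steps, the triangle inequality finishes the proof. ∎

### A.3 Proposition 4.4

We first record a martingale estimate.

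**Lemma A.1.** *Let $S_0,\dots,S_N$ be a martingale in $\mathbb R^D$, with $N\le n$. Suppose $S_0$ and all increments have $\ell_1$-norm at most $b$. Let $g$ be a symmetric array of order $j\ge1$ with entries in $[-1,1]$, and let $u\ge4$. Then*
$$\mathbb P\big(|\langle g,S_N^{\otimes j}\rangle|>(ujb\sqrt n)^j\big)\le2(D+1)^je^{-u^2/8}.$$

*Proof.* Put $\theta=ujb\sqrt n$. Fixing some indices of $g$ produces at most $(D+1)^j$ slices. Stop when some slice $g'$, of order $r$, first satisfies $|\langle g',S_i^{\otimes r}\rangle|>\theta^r$.

Up to that time, expand each increment of $\langle g',S_i^{\otimes r}\rangle$ in powers of $S_i-S_{i-1}$. The term of degree $q$ is at most $\binom rqb^q\theta^{r-q}$. The terms with $q\ge2$ total at most $n(rb/\theta)^2\theta^r\le\theta^r/16$, and the initial value is at most $\theta^r/4$. The linear terms are martingale differences bounded by $\theta^r/(u\sqrt n)$. By Azuma's inequality, their stopped sum exceeds $\theta^r/2$ in absolute value with probability at most $2e^{-u^2/8}$. Take a union bound over the slices. ∎

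Now put $U=W-1$ and $W_t=1+tU$ for $t\in[0,1]$. Let $G$ follow the block model $W_t$, and let $G^\pm$ be $G$ with the edge $12$ inserted or deleted. Set $\Phi=F(h(G^+))-F(h(G^-))$. Differentiating the edge probabilities gives
$$\frac d{dt}\mathbb EF(h(G))=\binom n2\frac cn\,\mathbb E[U(x_1,x_2)\Phi].$$
It suffices to prove, uniformly in $t$, that
$$|\mathbb E[U(x_1,x_2)\Phi]|\le\delta/n.\tag{1}$$

**Step 1: heavy clusters are rare.** The *cluster* $\mathcal C$ is the component containing $12$ of the graph formed by $12$ and the heavy edges of $G^+$. It is *trivial* if it is the single edge $12$, which is then light. Put $s=(\log n)^{3L+3}\le Q$. We claim that
$$\begin{gathered}\mathbb P(\mathcal C\text{ nontrivial})\le\delta,\qquad \mathbb P(|\mathcal C|>s)=n^{-\omega(1)},\\ \mathbb P(\mathcal C\text{ nontrivial and }B_{2L}(\mathcal C)\text{ spans a cycle})\le\delta/n.\end{gathered}\tag{2}$$

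Condition on labels for which all expected degrees are at most $\bar c=c+n^{-1/3}$. The sphere sizes $Z_i$ about a fixed set $J$ satisfy
$$\mathbb E[e^{\theta Z_{i+1}}\mid\text{past}]\le\exp\big(\bar cZ_i(e^\theta-1)\big).$$
Hence $\mathbb Ee^{\theta|B_L(J)|}\le e^{\theta_L|J|}$, where $\theta_0=\theta$ and $\theta_{i+1}=\theta+\bar c(e^{\theta_i}-1)$. As long as $\sum_{j<i}\theta_j\le1$, the inequality $e^y-1\le y(1+y)$ on $[0,1]$ gives $\theta_i=O(\theta c^i)$. For $\theta$ a small constant multiple of $c^{-L}$, induction then gives $\sum_{i\le L}\theta_i\le1$. Since $K/c^L=\Omega(\ell^3)$,
$$\mathbb P(|B_L(J)|>jK)\le e^{|J|}\delta^j.\tag{3}$$
This event is independent of the edges inside $J$.

Suppose $\mathcal C$ is nontrivial. Choose a maximal set of heavy vertices of $\mathcal C$ at mutual distances greater than $2L$, and let $j\ge1$ be its size. Every vertex of $\mathcal C$ lies within $3L+1$ of this set. As $\mathcal C$ is connected, the set and the edge $12$ lie in a subtree $J$ of $G^+$ with $O(jL)$ vertices. Moreover $|B_L(J)|>jK$.

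If $B_{2L}(\mathcal C)$ spans a cycle, extend $J$ breadth-first to a spanning tree of $B_{5L+1}(J)$. Adding one non-tree edge and its two paths to $J$ makes $J$ unicyclic, still with $O(jL)$ vertices.

The expected number of $i$-vertex subtrees containing $12$ is at most $\binom{n}{i-2}i^{i-2}(c'/n)^{i-2}=e^{O(i)}$. For connected unicyclic subgraphs it is at most $e^{O(i)}/n$. By (3), the two configurations have probabilities at most $\delta^j$ and $\delta^j/n$. Sum over $j$. Finally, $j\le\log n$ and (F1) imply $|\mathcal C|\le s$. This proves (2).

**Step 2: cutting out the cluster.** Given the labels, place on each pair $uv$ an independent Poisson number of *links*, with mean
$$\nu(x_u,x_v)=-\log\big(1-cW_t(x_u,x_v)/n\big).$$
The edges of $G$ are the pairs carrying at least one link.

Call a tree $C$ on a subset of $[n]$ a *candidate* if it contains $12$, has at most $s$ vertices, and all its other edges are heavy in $C$ itself. Fix a candidate, and let $G^\circ=G-V(C)$, with its labels.

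The *type* of $w\in G^\circ$ is its rooted induced ball of radius $2L-1$, provided that this ball is a tree whose vertices all have degree at most $\log n$ in $G^\circ$. Otherwise the type is $*$. Let $k(v,\tau)$ count the links from $v\in C$ to vertices of type $\tau$. If $k$ has no link of type $*$, form a tree $C^k$ by joining each $v$ to the roots of $k(v,\tau)$ disjoint copies of each $\tau$.

Let $A(k)=1$ if there is no link of type $*$ and all joining edges are light in $C^k$. Otherwise let $A(k)=0$. The function $A$ is decreasing, and $A(k)=1$ allows at most $Ks$ links.

Let $E_C$ be the event that

1. $G^+$ induces exactly $C$ on $V(C)$;
2. $A(k)=1$;
3. the outer ends of distinct links leaving $C$ are at distance at least $4L$ in $G^\circ$.

On $E_C$, the set $B_{2L}(C)$ induces $C^k$. That set determines whether the edges leaving $C$ are light, so $\mathcal C=C$. In particular, the events $E_C$ are disjoint.

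Conversely, suppose that $|\mathcal C|\le s$, all degrees are at most $\log n$, $B_{2L}(\mathcal C)$ induces a tree, and no edge leaving $\mathcal C$ carries two links. The ball witnessing a heavy edge is spanned by heavy edges, so $\mathcal C$ is a candidate, and $E_{\mathcal C}$ holds.

Given $G$, each edge carries two or more links with probability $O(1/n)$. By (2), the probability that $\mathcal C$ is nontrivial and no $E_C$ holds is at most $\delta/n$. By (F2), the probability that $\mathcal C$ is trivial and no $E_C$ holds is at most $Q/n$. On the latter event, Corollary 4.2 gives $|\Phi|\le8Kn^{-0.4}$ outside probability $Q/n^2$. Hence the complement of $\bigcup_CE_C$ contributes at most $\delta/n$ to (1).

**Step 3: expanding $\Phi$.** Put $C^+=C$ and $C^-=C-12$. On $E_C$, deleting the joining edges changes colours only within distance $L$ of $C$, and these changes are determined by $C^k$. Therefore
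$$h(G^\pm)=h(G^\circ)+h(C^\pm)+z^\pm(k).$$
Light edges stay light under deletions. Applying Corollary 4.2 repeatedly inside $C^k$ and $C^k-12$ writes each $z^\pm(k)$ as a sum of at most $Q$ steps $y_i$.

Expand $F(z+\sum_i y_i)=\prod_i(1+\nabla_{y_i})F(z)$ to second order. The remainder is a sum of at most $Q$ third differences, so it is $O(n^{-1.1})$. Collecting equal steps and equal pairs of steps gives, on $E_C$,
$$\Phi=\sum_i\psi_i(k)R_i(G^\circ)+O(n^{-1.1}),\qquad|\psi_i|\le A,\qquad\sum_i\|R_i\|_\infty\le\epsilon_C.\tag{4}$$
The first- and second-order terms contribute $n^{-0.4+o(1)}$ to the last sum. The zeroth-order term is
$$F(h(G^\circ)+h(C^+))-F(h(G^\circ)+h(C^-)),$$
so we may always take $\epsilon_C=2$. For trivial $C$, the vector $h(C^+)-h(C^-)$ is itself a step, and we may take $\epsilon_C=n^{-1/3}$.

**Step 4: linearizing the law of the links.** Fix the labels $x_C$ on $C$. Given $G^\circ$, the entries of $k$ are independent Poisson variables with means
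$$\rho(v,\tau)=\sum_{w\text{ of type }\tau}\nu(x_v,x_w).$$
Let $p$ be the law of the root's type in GW. Put $\bar\rho(v,\tau)=cp(\tau)$ and $\Delta=\rho-\bar\rho$. By (F3), $\|\mathbb E\Delta\|_1\le Q/n$. We always have $\|\Delta\|_1\le M=O(s)$, and the dimension $D$ of $\Delta$ satisfies $\log D\le Q$.

Inserting one edge in $G^\circ$ changes at most $Q$ types. Indeed, type $*$ persists. Any other affected vertex reaches an end of the edge by a path of length at most $2L-1$ whose vertices have degree at most $\log n$.

Generate $G^\circ$ by thinning a graph of edge probability $c'/n$, using independent uniform marks. Expose one vertex at a time, with its label and its marked edges to earlier vertices. Condition each such block to have at most $s^2$ edges. This preserves independence and changes the law by at most $e^{-s^2}$. Replacing a block affects at most $2s^2$ edges to earlier vertices and, in expectation over later blocks, at most $2c'$ other edges. So the Doob martingale of $\Delta$ has initial value and increments of $\ell_1$-norm at most $Q/n$.

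Apply Lemma A.1 with a sufficiently large $u\le Q$. For all $j\le s^2$ and all deterministic symmetric $g$ with entries in $[-1,1]$,
$$\mathbb E|\langle g,\Delta^{\otimes j}\rangle|\le(Q/\sqrt n)^j+2e^{-s^2}M^j.\tag{5}$$

Write $\mathbb E_\rho$ for expectation over $k$ with means $\rho$, and put $\alpha=\mathbb E_{\bar\rho}A$. For $|\psi|\le A$, the function $\rho\mapsto\mathbb E_\rho\psi$ is entire. Its $j$th partial derivatives are expectations of $j$th forward differences of $\psi$. Because $A$ is decreasing, these derivatives are at most $2^j\alpha$ in absolute value at $\bar\rho$.

In the Taylor series, use (5) for $j\le s^2$ and $\|\Delta\|_1\le M$ for larger $j$. Both $e^{-s^2+2M}$ and $\sum_{j>s^2}(2M)^j/j!$ are $O(1/n)$. We obtain
$$\mathbb E_\rho\psi=\mathbb E_{\bar\rho}\psi+\langle g_\psi,\Delta\rangle+\mathrm{Rem},\qquad \mathbb E|\langle g_\psi,\Delta\rangle|\le\frac{\alpha Q}{\sqrt n},\qquad\mathbb E|\mathrm{Rem}|\le\frac{\alpha Q}n.\tag{6}$$
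The gradient $g_\psi$ depends on neither $x_C$ nor $G^\circ$.

**Step 5: cancellation.** Condition 3 in the definition of $E_C$ can be dropped at relative cost $Q/n$. To see this, suppose $A(k)=1$ and condition 3 fails. Removing an offending link leaves $A=1$. The outer end of that link is within $4L-1$ of one of at most $Ks$ other outer ends. Neither end has type $*$, so the connecting path has degrees at most $\log n$. There are thus at most $Q$ positions for the removed link, each of rate $O(1/n)$. The Mecke formula for Poisson processes bounds the failure probability, given $x_C$ and $G^\circ$, by $(Q/n)\mathbb E_\rho A$.

Given $x_C$, condition 1 is independent of $k$ and $G^\circ$. Its probability is
$$w_C\prod_{uv\in C-12}W_t(x_u,x_v)\,(1+O(Q/n)),\qquad w_C=(c/n)^{|C|-2}.$$
Since $C-12$ is a forest and the rows of $W_t$ average to one,
$$\mathbb P_C(x_C)=\prod_{v\in C}\pi_{x_v}\prod_{uv\in C-12}W_t(x_u,x_v)$$
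is a probability law. Under it, the two components of $C-12$ are independent and every label has law $\pi$.

Taking $\psi=A$ in (6) shows that $\mathbb P(E_C)=(1+o(1))w_C\alpha$. For $|\psi|\le A$ and $|R|\le1$, the same estimates give
$$\mathbb E[U(x_1,x_2)\psi(k)R(G^\circ);E_C]=w_C\,\mathbb E_{G^\circ}\Big[R\;\mathbb E_C\big[U(x_1,x_2)\,\mathbb E_\rho\psi\big]\Big]+O(w_C\alpha Q/n).$$

Insert (6). For fixed $G^\circ$, its constant and linear terms are sums of functions of a single label $x_v$. If $v$ is on the side of $1$, then $x_2$ is independent of $(x_1,x_v)$, and averaging $U(x_1,x_2)$ over $x_2$ gives zero. The other side is symmetric. Only the remainder survives, so the displayed expectation is at most $(Q/n)\mathbb P(E_C)$ in absolute value.

Combining this with (4),
$$|\mathbb E[U(x_1,x_2)\Phi;E_C]|\le\big(\epsilon_CQ/n+O(n^{-1.1})\big)\mathbb P(E_C).$$
The nontrivial candidates have total probability at most $\delta$, by (2). The trivial candidate has $\epsilon_C=n^{-1/3}$. Summing over $C$ proves (1). ∎

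### A.4 Proposition 4.5

Refining colours cannot decrease the $\ell_1$-distance between histograms, so we may assume $L\le2L^*$.

A *branch* at $v$ is the subtree of $T_v$ hanging from a child of the root. It is *long* if it reaches depth $L$. A short branch is an actual tree of $G$, attached to $v$ by one edge. An *anchor* is a vertex with at least two long branches whose depth-$(L-1)$ colour is unique in its graph. Put $d=L-2$, so that $c^d/\log n\to\infty$.

**Step 1: surviving branches have few symmetries.** Cut GW at depth $d$. We claim that, with high probability, the depth-$d$ vertices of every branch reaching that depth meet at least $3\log n$ orbits of the rooted automorphism group.

Fix integers $i_0$ and $M$. Call a depth-$d$ vertex *bad* if either of the following holds:

- for some $i\ge i_0$, its ancestor $i$ levels up has a sibling with an isomorphic descendant tree;
- its ancestor $i_0$ levels up has more than $M$ descendants at depth $d$.

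If a vertex is not bad, every automorphism fixes the latter ancestor, so its orbit has at most $M$ elements.

A Poisson law of mean at least one has atoms at most $1/e$. Comparing generation sizes, GW cut at depth $i$ equals a given tree of height $i$ with probability at most $e^{-i}$. Writing $Z_i$ for the generation sizes, the expected number of bad vertices is therefore at most
$$c^d\Big(\sum_{i\ge i_0}ce^{-i}+c^{-i_0}\mathbb E[Z_{i_0};Z_{i_0}>M]\Big).$$
Choosing $i_0$ and then $M$ makes the bracket arbitrarily small.

By the Kesten–Stigum theorem, $Z_i/c^i$ has a positive limit almost surely on survival. So for each $\epsilon>0$ there is $a>0$ such that, with probability at least $1-\epsilon-o(1)$, every branch reaching depth $d$ has at least $ac^d$ vertices there. Make the bracket smaller than $\epsilon a/2$ and apply Markov's inequality. With probability at least $1-2\epsilon-o(1)$, each such branch meets at least $ac^d/(2M)$ orbits. The claim follows.

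**Step 2: almost every vertex with two long branches is an anchor.** Reveal the labels and the induced ball $B_d(v)$. By (F1), (F3) and Step 1, we may assume that the labels are typical and that the ball is a tree with at most $Q$ vertices. We may also assume that it has two branches whose depth-$d$ sets $S_1,S_2$ each meet at least $3\log n$ orbits.

Let $G_i$ be $G$ without the edges from $S_i$ to the outside of the ball. Given $G_i$, the numbers of such edges at the vertices of $S_i$ are independent. Each is within $o(1)$ of Poisson($c$), and so has atoms at most $1/2$.

The depth-$(d+1)$ colour of $v$ determines the total number of children of each orbit. It therefore takes any given value with probability at most $2^{-3\log n}\le n^{-2}$. With high probability, it differs from the depth-$(d+1)$ colour of every vertex of $G_1$ and of $G_2$.

By (F2), we may also assume that $B_{2L}(v)$ is a tree. A vertex $u\ne v$ can then be within distance $d$ of the removed edges for at most one $i$. For the other index, its depth-$(d+1)$ colours in $G$ and $G_i$ agree. Hence the colour of $v$ is unique.

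**Step 3: assembly.** The *cell* of a vertex consists of that vertex and its short branches. A short branch contains no anchor, so the cells of anchors are disjoint. Edges between different cells can only join their anchors.

Match anchors of $G$ and $H$ that have equal depth-$L$ colours. An unmatched anchor forces the histograms to differ on some colour extending its unique depth-$(L-1)$ colour. Hence each graph has at most $\varepsilon_nn$ unmatched anchors.

Matched anchors have isomorphic cells. The matching also preserves adjacency, since the depth-$L$ colour of a vertex lists the depth-$(L-1)$ colours of its neighbours. In addition, the histogram counts the tree components of each shape with diameter less than $L$. These can be matched apart from at most $\varepsilon_nn$ vertices. The matched cells and components induce isomorphic subgraphs of $G$ and $H$.

It remains to show that they cover almost everything. Almost surely, either GW is finite, or it has a vertex $v$ with two infinite branches such that the root is $v$ or lies in a finite branch at $v$. By (F3), all but an expected fraction $\eta_M+o(1)$ of vertices therefore lie in a tree component of size at most $M$, or in a cell of size at most $M$ whose centre has two long branches. Here $\eta_M\to0$ as $M\to\infty$.

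By Step 2 and the matching bound, at most $M\cdot o(n)$ of these vertices are unmatched. Letting $M\to\infty$ slowly leaves $o(n)$ unmatched vertices with high probability. They meet $o(n)$ edges, by Cauchy–Schwarz and $\mathbb E\sum_v\deg(v)^2=O(n)$. ∎

## B Proofs of Sections 5 and 6

**Theorem 5.1.** Let $f$ be any indicator and put $F(z)=\mathbb Ef(z+\xi)$. Propositions 4.3 and 4.4 give $\mathrm{TV}(h_L)\le2n^{-0.1+o(1)}+\delta\le\delta$.

Generate $G$ from its labels and one uniform variable per pair. Under (F1), resampling one variable changes at most $Q$ colours. Resampling a pair variable changes the graph with probability $O(1/n)$. The Efron–Stein inequality, summed over coordinates, gives $\mathbb E\|h-\mathbb Eh\|^2\le Qn$ in both classes.

Take a maximal coupling $(h,h')$. With positive probability, $h=h'$ and both are within $2\sqrt{Qn}$ of their means. So the means differ by at most $4\sqrt{Qn}$, and $\mathbb E\|h-h'\|^2\le Qn$. Cauchy–Schwarz now yields $\mathbb E\|h-h'\|\le\sqrt{\delta Qn}\le\delta\sqrt n$. ∎

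**Theorem 5.2.** Couple $G\sim\mu_0$ and $H\sim\mu_1$ arbitrarily, and let $\eta_n\to0$. Inserting an edge multiplies $\Lambda$ by at most $2\max W$. With high probability, every graph $J$ obtained from $H$ by deleting at most $\eta_nn$ edges therefore has $\Lambda(J)\ge e^{\kappa n/2}$.

On the other hand,
$$\mathbb E\sum_{J\subseteq G,\ |E(G)\setminus E(J)|\le\eta_nn}\Lambda(J)\le\sum_J\mu_1(J)\sum_{i\le\eta_nn}\frac{(cn)^i}{i!}=e^{o(n)},$$
where the sums run over graphs on $[n]$. With high probability, no such subgraph of $G$ has $\Lambda(J)\ge e^{\kappa n/2}$. Since $\Lambda$ is invariant under isomorphism, Proposition 4.5 gives
$$\mathbb P\big(\|h(G)-h(H)\|_1\le\varepsilon_nn\big)\to0$$
for every $\varepsilon_n\to0$ and every sequence of couplings. The same holds for the finer histogram $h_L^{\mathcal F}$. This proves the total variation claim.

A subsequence argument also gives $\varepsilon>0$ such that, for large $n$ and all couplings, the $\ell_1$-distance is at least $\varepsilon n$ with probability at least $1/2$. Integer vectors satisfy $\|z\|\ge\sqrt{\|z\|_1}$, which proves the Wasserstein claim. ∎

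**Theorem 5.3.** Let every pattern have at most $g$ vertices, and call cycles of length at most $g$ *short*. Away from short cycles, each homomorphism from a pattern has a tree as its image and lifts uniquely to the universal cover. So if $v$ is farther than $L+g$ from all short cycles, its $\mathcal F$-colour is a fixed function of its depth-$(L+g)$ colour.

Let $\Pi$ be the induced map on histograms. The depth $L+g$ is shallow, and we apply Section 4 at this depth, writing $h=h_{L+g}$. The expected number of exceptional vertices is at most $Q$, so $\mathbb E\|h_L^{\mathcal F}-\Pi h\|\le Q$. The Wasserstein argument for Theorem 5.1 applies unchanged to $\Pi h$. This gives $\mathrm{Sep}(h_L^{\mathcal F})=o(\sqrt n)$.

Let $Y$ count short cycles, and put $y_t=\lim_n\mathbb E_{\mu_t}Y<\infty$ for $t=0,1$. We claim that, uniformly over smooth $F$,
$$\mathbb E_{\mu_t}[F(h);Y=0]=e^{-y_t}\,\mathbb E_{\mu_t}F(h)+o(1).\tag{7}$$

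Fix a union $\Gamma$ of $j$ vertex-disjoint short cycles on $[n]$. Let $G_\Gamma$ be $G$ with all edges at $V(\Gamma)$ removed. Apply (3) to $V(\Gamma)$ together with each path of length at most $L+g$ leaving it. This shows that, with high probability, all edges of $G\cup\Gamma$ at $V(\Gamma)$ are light. By (F1), (F2) and Corollary 4.2, both $F(h(G\cup\Gamma))$ and $F(h(G))$ are then within $o(1)$ of $F(h(G_\Gamma))$.

The last variable is independent of the labels on $\Gamma$. Sum over $\Gamma$, weighted by its probability of being present given those labels. Overlapping cycles contribute $o(1)$, so
$$\mathbb E_{\mu_t}\big[F(h)\,Y(Y-1)\cdots(Y-j+1)\big]=y_t^j\,\mathbb E_{\mu_t}F(h)+o(1).$$
The Bonferroni inequalities give (7).

On $\{Y=0\}$, any classifier based on $h_L^{\mathcal F}$ equals $f(h)$ for some indicator $f$. Let $F$ be its smoothing and put $a=\mathbb E_{\mu_0}F(h)$. By (7) and Propositions 4.3 and 4.4, the two error probabilities sum to at least
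$$e^{-y_0}a+e^{-y_1}(1-a)-o(1)\ge e^{-\max(y_0,y_1)}-o(1).\qquad∎$$

**Corollary 6.1.** Parts 1 and 2 follow from Theorems 5.1 and 5.3. Part 3 follows from Theorem 5.2 once we verify exponential distinguishability.

We use the weak recovery theorem (Massoulié, 2014; Mossel et al., 2018). If $c\beta^2>1$, there are $\epsilon>0$ and an estimator $\hat x(G)\in\{\pm1\}^n$ with $|\langle\hat x,x\rangle|\ge\epsilon n$ with probability tending to one.

Choose $\eta>0$ with $(1-\eta)c\beta^2>1$. Hold out each edge independently with probability $\eta$, and compute $\hat x$ from the retained graph. Put
$$Z=\sum_{uv\text{ held out}}\hat x_u\hat x_v-\frac{\eta c}n\sum_{u<v}\hat x_u\hat x_v .$$
Condition on the labels, on $\hat x$, and on a retained graph with at most $cn$ edges. The held-out edges are then independent. The mean of $Z$ is $O(1)$ under $\mu_0$, and $\eta c\beta\langle\hat x,x\rangle^2/(2n)+O(1)$ under $\mu_1$.

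Accept if at most $cn$ edges are retained and $|Z|\ge\eta c|\beta|\epsilon^2n/4$. By Bernstein's inequality, this test accepts with probability $1-o(1)$ under $\mu_1$, and with probability at most $e^{-2\kappa n}$ under $\mu_0$ for some $\kappa>0$. Hence
$$\mu_1(\Lambda<e^{\kappa n})\le e^{\kappa n}e^{-2\kappa n}+o(1)\to0.\qquad∎$$
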